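# How Often Must Hidden Features Be Refreshed in Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contextual bandit with hidden features maintains two kinds of estimates. A user's parameters can be updated from her own feedback in real time. The hidden features of items depend on everyone's feedback, and are expensive to refresh. For multi-armed bandits, the excess exponent in the minimax regret decays exponentially with the number of updates. This suggests that a few refreshes should be almost as good as constant refreshing.

We show that they are not. With $n$ users, $n$ items, real-time user updates and $B$ refreshes, the minimax regret in the worst case over fixed dimensions is $n^{1/2+\Theta(1/B)}\sqrt T$ for long horizons $T$, up to logarithmic factors. The lower bound needs only one hidden feature. It implies that near-optimal regret requires $\Omega((\log n)^{1/3})$ refreshes, exponentially more than $\log\log T$ when $T$ is polynomial in $n$. The upper bound needs no initialization, incoherence or gap assumption. It rests on a procedure that completes a low-rank matrix in few batches while querying only inside an arbitrary prescribed set of entries.

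**Keywords:** Contextual bandits, latent feature learning, limited adaptivity, regret analysis

## 1. INTRODUCTION

Wang, Wu and Wang [16] introduced a contextual bandit in which every item has both observed and hidden features. Their algorithm, hLinUCB, alternates between estimating user parameters and estimating hidden features. To save computation they propose postponing these updates, and they argue that a moderate delay preserves the order of regret. That argument assumes local convergence from a proper initialization, and it does not say how few updates are possible.

The two halves of the alternation have different roles. A user update needs only the published item features and one user's history. An item update is the only step that carries information from one user to another. We therefore ask: *if users are updated in real time, how many times must the hidden features be refreshed?*

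Suppose there are $n$ users and $n$ items. With no refresh, each user can solve her own bandit problem, for a total regret of about $n\sqrt T$. Counting parameters suggests that unlimited sharing should give about $\sqrt{nT}$. Either half of the problem, taken alone, needs little sharing. If the hidden features are known, none is needed. If the users' weights on them are known, the model is linear, and $O(\log\log T)$ batches suffice for randomly arriving users [13].

We prove that the joint problem behaves differently: with $B$ refreshes, the overhead over $\sqrt{nT}$ is $n^{\Theta(1/B)}$. In our lower bound the cause is an interaction between the two kinds of features. The observed features confine each user to a menu of items that she can afford to try. These menus can overlap so that learning one hidden feature amounts to descending a tree, one level per refresh. Our algorithm shows that no arrangement of menus is essentially worse.

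## 2. RELATED WORK

We know of no earlier bound on this trade-off. Three lines of work are close: 1) bandits with limited adaptivity; 2) low-rank bandits; and 3) the combinatorial methods that our proofs use.

For multi-armed bandits with $B+1$ batches, the minimax exponent of $T$ is $1/(2-2^{-B})$ [6, 12]. For linear bandits with stochastic contexts, $O(\log\log T)$ batches give near-optimal regret [13]; see [18] for recent algorithms with rare parameter updates. More adaptivity is needed for adversarial contexts [13] and for instance-dependent guarantees [6, 15]. When all agents face the same bandit, an independent initial phase makes the amount of communication independent of $T$ [17], and we borrow that device. Our lower bound concerns minimax regret with a fixed catalog and regularly arriving users.

For users who share a low-rank payoff matrix, Jain and Pal [7] obtain $\sqrt T$ regret at rank one and $T^{2/3}$ at general rank, under incoherence. Lee et al. [11] obtain $\tilde O(\sqrt{nT})$ when users fall into a fixed number of identical groups. We use their idea of collecting data at several accuracies. The best published $\sqrt T$ bound we know for general fixed rank is $\tilde O(n^{3/4}\sqrt T)$, due to Jedra et al. [8], for incoherent and well-conditioned matrices. Our algorithm has a smaller exponent with a constant number of refreshes and without those assumptions. Unlike theirs, it is not computationally efficient.

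The lower bound uses induced matchings obtained from spheres, following Behrend [4] and Ruzsa and Szemerédi [14]. Nesting hard instances to force many rounds is an established method in communication and streaming complexity [1, 2]. The upper bound combines barycentric spanners [3], Clarkson's sampling argument [5], and the idea of covering an unknown sparse set by one of few "containers" [9]. Adaptive sampling is known to weaken incoherence requirements when whole columns can be queried [10]. A bandit learner cannot afford such queries, which is why we need a different completion procedure.

## 3. METHODOLOGY

We first define the model and the algorithm, and then state the regret bounds. Complete proofs are in the Appendix. The letter $C$ denotes sufficiently large absolute constants.

### 3.1 Contextual Bandit with Rarely Refreshed Hidden Features

There are $N$ users and $K$ items, and $n=\max(N,K)\ge2$. As in [16], the expected payoff of item $a$ for user $u$ is

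$$M_{ua}=(\mathbf x_a,\mathbf v_a)^{\mathsf T}(\boldsymbol\theta^{\mathbf x}_u,\boldsymbol\theta^{\mathbf v}_u),\qquad \|(\mathbf x_a,\mathbf v_a)\|_2\le1,\quad\|\boldsymbol\theta_u\|_2\le1. \tag{1}$$

The features $\mathbf x_a\in\mathbb R^d$ are observed. The hidden features $\mathbf v_a\in\mathbb R^l$ and the parameters $\boldsymbol\theta_u$ are unknown. Write $r=d+l$.

Users arrive in cyclic order, and $T$ is a multiple of $N$. In each trial the learner selects any item and observes its expected payoff plus independent standard Gaussian noise. Fix a best item $a_u^*$ for each user. The *gap* of a pair $(u,a)$ is $M_{ua_u^*}-M_{ua}$, and the regret $\mathbf R(T)$ is the sum of the gaps of the pairs played.

A *policy with $B$ refreshes* selects an item for user $u$ using only:

- the current time and a shared random seed;
- the history of all users up to the latest refresh;
- the entire history of $u$ herself.

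At most $B$ refreshes occur. The decision to refresh may depend on everything observed by anyone. This class contains every algorithm that updates users in real time and republishes its item estimates and item confidence sets at most $B$ times. It also contains all policies with $B+1$ batches.

A learner with small regret can measure a pair accurately only if its gap is small. It must therefore complete $M$ on the set of plausible pairs using queries from that set alone. The next lemma does this for every such set. A *batch* is a collection of queries chosen before any of their answers is seen.

**LEMMA 1.** *Let $M$ satisfy Eq (1), and let $Y$ be a fixed matrix with $\max_{u,a}|Y_{ua}-M_{ua}|\le\eta\le1$. Let $U_0$ be any known set of pairs and let $0<p\le1$. For integers $1\le J\le\log_2n$ and $L\ge C\log_2(n/\eta)$, put $h=n^{1/J}$ and $\Lambda=(2r)^{CJ}L^2$.*

*There is a randomized procedure that reads $Y$ only on $U_0$, in at most $10J$ batches, with these properties.*

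1. *Each batch reads at most $\Lambda h^3n/p$ entries in total, and at most $\Lambda h^3n/(p^2N)$ entries of any one user.*
2. *With probability at least $1-2^{-L/2}$, the output $\tilde M$ satisfies $|\tilde M_{ua}-M_{ua}|\le\Lambda\eta$ on all of $U_0$, except on the pairs of at most $pN$ users.*

For $\eta>1$ the zero matrix is already accurate enough, and nothing is read.

Some failures are unavoidable, since a single nonzero entry can hide from any small set of queries. We control their cost by using every dyadic *level* $p\in\{1,1/2,\dots,p_0\}$, where $p_0$ is the largest power of two below $1/N$.

The algorithm keeps nonempty menus $E_u^p$ of items, which shrink as $p$ increases. User $u$ is *well served at level $p$* if $E_u^p$ contains $a_u^*$ and all its items have gap at most $\epsilon/p$. The menus have *accuracy $\epsilon$* if, at each level $p$, at most $pN$ users are not well served. For $p<p_0$, set $E^p_u=E^{p_0}_u$.

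The schedule is

$$y_i=(2/3)^i,\qquad \epsilon_i=n^{y_i}\sqrt{n/T},\qquad J_i=\lceil6/y_i\rceil. \tag{2}$$

**Algorithm 1** Learning with $B$ refreshes, for $211\le B\le\log_2n$

1. Set $L=\lceil C\log_2(nT)\rceil$ and $\Lambda=(2r)^{CB}L^2$. Let $I$ be the largest integer with $211/y_I\le B$.
2. Each user runs successive elimination alone to accuracy $\epsilon_0$. Her surviving items form all her menus. Refresh.
3. For each stage $i=1,\dots,I$:
   - For all levels $p$ in parallel, run Lemma 1 on $\{(u,a):a\in E_u^{p/4}\}$, with failure fraction $p/4$, $J=J_i$ and $\eta=\epsilon_i/(4\Lambda p)$.
   - Obtain each requested entry of $Y$ by averaging $\lceil2L/\eta^2\rceil$ fresh payoffs, and store it. A user with no pending query plays from $E_u^1$. Refresh after each batch.
   - Let $\tilde E^p_u$ consist of the items of $E_u^{p/4}$ whose estimates are within $2\Lambda\eta$ of the largest estimate in that menu.
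   - Set $E_u^{p_0}=\tilde E_u^{p_0}$. For increasing $p$, set $E_u^p=E_u^{p/2}\cap\tilde E_u^p$, or $E_u^p=E_u^{p/2}$ if the intersection is empty.
4. Each user plays from $E_u^1$ until time $T$.

A step with target accuracy $\epsilon_i\ge2$ is skipped, because the full catalog already has that accuracy.

### 3.2 Regret Analysis

**THEOREM 1.** *For every $B\ge0$ there is a policy with $B$ refreshes such that, on every instance of Eq (1),*

$$\mathbb E\,\mathbf R(T)\le\Big((2r)^{C(B+1)}+n^{C/(B+1)}\Big)\sqrt{nT}\,\log_2^C(2nT).$$

In particular, for fixed dimensions, $O(1/\delta)$ refreshes give regret $\tilde O(n^{1/2+\delta}\sqrt T)$, however long the horizon. The next theorem shows that this dependence on $\delta$ is optimal.

**THEOREM 2.** *Let $k=B+1$ and let $s\ge20k$ be an integer. Take $l=1$, $d=k(s+2)^2$, $N=K=n\ge2^{Cs^2k}$ and $T\ge n^8$. There are observed features such that every policy with $B$ refreshes has, on some instance,*

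$$\mathbb E\,\mathbf R(T)\ge n^{\frac12+\frac1{2(B+1)}-\frac5s}\sqrt T.$$

*This holds even if all the parameters $\boldsymbol\theta_u^{\mathbf x}$ are given to the learner.*

Let $\kappa(B)$ be the infimum of those $\kappa$ for which $B$ refreshes allow regret $\tilde O(n^{1/2+\kappa}\sqrt T)$ in every fixed dimension. Letting $s$ grow in Theorem 2, we obtain

$$\frac1{2(B+1)}\le\kappa(B)\le\frac C{B+1}. \tag{3}$$

Theorem 2 also rules out the usual $\log\log T$ schedule. Take $T=n^8$, $s=20k$ and $k=\lfloor c(\log n)^{1/3}\rfloor$, for a small constant $c>0$. Then $d=O(\log n)$. Every policy with fewer than $k$ refreshes exceeds $\sqrt{nT}$ by the factor

$$n^{1/(4k)}=2^{\Omega((\log n)^{2/3})}.$$

Hence any guarantee of the form $\mathrm{poly}(d,l,\log T)\sqrt{nT}$ requires $\Omega((\log n)^{1/3})$ refreshes, although $\log\log T=O(\log\log n)$ here.

Cyclic arrival only simplifies notation. The proofs use that arrivals are independent of the instance, and that each user receives her share of every sufficiently long period. By Chernoff's bound, both theorems extend to independent uniform arrivals, with changes in constants.

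## 4. CONCLUSIONS

We determined the order of the regret exponent that is lost when hidden features are refreshed only $B$ times. Real-time user updates remove any polynomial loss in the horizon. The remaining loss is polynomial in the population, and its exponent decays as $1/B$, even with one hidden feature.

Three questions remain. The constants in Eq (3) are far apart. The lower bound uses long horizons and an observed dimension that grows with $B$, so faster decay is possible in any one fixed dimension. Finally, Algorithm 1 uses exhaustive search at each refresh, and we do not know whether an efficient algorithm attains the same trade-off.

## 5. REFERENCES

[1] N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. In *FOCS*, 2015.

[2] S. Assadi, C. Konrad, K. K. Naidu, and J. Sundaresan. O(log log n) passes is optimal for semi-streaming maximal independent set. In *STOC*, 2024.

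[3] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32(12), 1946.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[6] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

[7] P. Jain and S. Pal. Online low rank matrix completion. arXiv:2209.03997, 2022.

[8] Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. In *ICML*, 2024.

[9] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2), 1982.

[10] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *NIPS*, 2013.

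[11] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. In *NeurIPS*, 2023.

[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

[13] Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. In *STOC*, 2021.

[14] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18, 1978.

[15] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *FOCS*, 2019.

[16] H. Wang, Q. Wu, and H. Wang. Learning hidden features for contextual bandits. In *CIKM*, 2016.

[17] Y. Wang, J. Hu, X. Chen, and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. In *ICLR*, 2020.

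[18] S. Yu and M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.

## APPENDIX

### Proof of Lemma 1

**Preliminaries.** Every finite family in $\mathbb R^{2r}$ has a *spanner*: at most $2r$ of its members, of which every member is a linear combination with coefficients in $[-1,1]$. To obtain one, take a basis of maximal volume within the span and apply Cramer's rule [3].

Let $\Gamma$ be an $\eta/2$-net of the unit ball of $\mathbb R^r$, contained in the ball, with $|\Gamma|\le(5/\eta)^r$. Thus $\ln|\Gamma|\le rL$. Let $\mathcal N$ be the set of matrices whose user and item factors lie in $\Gamma$, each with a fixed factorization. Then $\ln|\mathcal N|\le2nrL$, and some $M^\circ\in\mathcal N$ is within $2\eta$ of $Y$ in every entry. For a large constant $c_0$, set

$$f=\frac{pN}{2^{3J+3}},\qquad S=\Big\lceil c_0r^3h^3L^2\,\frac{nN}f\Big\rceil .$$

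The procedure builds a tree of tasks $(U,\hat M,\lambda,g)$, where $\hat M\in\mathcal N$ and $\lambda\ge2\eta$. A task is *valid* if $|Y-\hat M|>\lambda$ on at most $g$ pairs of $U$. The root is $(U_0,\hat M,2\eta,NK)$ with arbitrary $\hat M$, and it is valid.

A task first discards the users with more than $|U|/f$ pairs in $U$. There are at most $f$ of them. Let $U'$ be the remaining pairs, and let

$$G=\{(u,a)\in U':|Y_{ua}-\hat M_{ua}|>\lambda\}.$$

Call the pairs of $U'\setminus G$ *clean*. A *sample* consists of $S$ independent uniform draws from $U$, of which only those in $U'$ are read. The task then follows the first applicable case below.

**Case 1: $|U|\le K$.** Read all of $U'$ and output $Y$ there.

**Case 2: $g\le f$ or $g<1$.** Output $\hat M$ on $U'$. If the task is valid, the error is at most $\lambda+\eta$, except for at most $f$ users.

**Case 3: $g>|U|/(64rh^2)$.** Take a sample, and choose $\hat M'\in\mathcal N$ within $2\eta$ of all entries read. The matrix $M^\circ$ qualifies. Create the child $(U',\hat M',2\eta,g/h)$.

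A fixed matrix that is more than $2\eta$ from $Y$ on more than $g/h$ pairs of $U'$ qualifies with probability at most $\exp(-S/(64rh^3))$. By a union bound over $\mathcal N$, the child is valid except with probability $2^{-L}$.

**Case 4: all other tasks.** Split each item's pairs in $U'$ into *stars* of at most $\lceil|U|/K\rceil\le2|U|/K$ pairs, using at most $2K$ stars in total. Put

$$\tau=\frac{|U|}{16rhK},\qquad m=\Big\lceil\frac{32rhN}{\tau}\Big\rceil\le\frac{513r^2h^2NK}{|U|},\qquad t=\frac{gS}{h|U|}.$$

Since $g>f$ and $f\le N$,

$$t\ge\frac{c_0}{513}\max\{rL^2m,\ Lg/\tau\}. \tag{4}$$

In the first batch, take two independent samples. The stars containing the first $mL$ draws of the first sample that fall in $G$ form the *dictionary*. They contain at most $2mL|U|/K\le S$ pairs. Discard the users who have more than $S/f$ of these pairs; there are at most $f$. Let $U''$ be what remains of $U'$. In the second batch, read all dictionary pairs in $U''$.

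We will select $D\subseteq U''$ with $|D|\le|U|/h$, and create the children

$$(D,\hat M,\lambda,g)\qquad\text{and}\qquad(U''\setminus D,\hat M,9r^2\lambda,g/h). \tag{5}$$

If there are too few draws in $G$, take $U''=U'$ and $D=\emptyset$.

Suppose the task is valid. The first child is then valid. So is the second if $|G|\le g/h$. We may therefore assume $|G|>g/h$. The first sample then has at least $t$ draws in $G$ in expectation, so by Eq (4) the dictionary is complete except with probability $e^{-t/8}$.

*Step (a): the dictionary predicts most clean pairs.* For a star $z$ of item $a$, let $w_z\in\Gamma^2$ concatenate the factors of $a$ in $M^\circ$ and $\hat M$. There are vectors $\xi_u\in\mathbb R^{2r}$ with

$$\langle\xi_u,w_z\rangle=M^\circ_{ua}-\hat M_{ua}.$$

On clean pairs this is at most $\lambda+2\eta\le2\lambda$ in absolute value. Define

$$Q_u=\Big\{\sum_zc_zw_z:\ \sum_z|c_z|\le2r\Big\},$$

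where $z$ ranges over dictionary stars containing a clean pair of $u$. Then $|\langle\xi_u,w\rangle|\le4r\lambda$ for all $w\in Q_u$.

Let $\varphi(z)$ count the users $u$ who have a clean pair in $z$ and satisfy $w_z\notin Q_u$. Let $\nu$ be the law of the star containing a uniform pair of $G$. The dictionary consists of $L$ groups of $m$ independent draws from $\nu$.

Consider one group together with one further independent draw, and fix $u$. Among these $m+1$ draws, take those containing a clean pair of $u$, and choose a spanner of their vectors. Each such draw outside the spanner lies in the set $Q_u$ generated by the other $m$ draws. By symmetry, the further draw is counted for $u$ with probability at most $2r/(m+1)$.

Sum over users and apply Markov's inequality. With probability at least $1/2$, one group alone gives $\mathbb E_\nu\varphi\le4rN/m$. Enlarging the dictionary cannot increase $\varphi$. Hence, except with probability $2^{-L}$,

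$$\nu\{z:\varphi(z)>\tau\}\le\frac{4rN}{m\tau}\le\frac1{8h}. \tag{6}$$

*Step (b): a small set contains most large errors.* Restrict all stars to $U''$. For each star $z$, define

$$W_z=\{w\in\Gamma^2:\ w\notin Q_u\text{ for at most }2\tau\text{ users }u\text{ of }z\}.$$

Choose a spanner of $W_z$ by a fixed rule. Put the pair of $u$ in $z$ into $D^*$ if some vector of this spanner lies outside $Q_u$. This contributes at most $2K\cdot2r\cdot2\tau=|U|/(2h)$ pairs.

Call a star *heavy* if it contains more than $\tau$ pairs of $G$, and put all pairs of heavy stars into $D^*$ as well. There are at most $g/\tau$ heavy stars. Since Case 3 does not apply, they contribute at most $32rhg\le|U|/(2h)$ pairs. Thus $|D^*|\le|U|/h$.

If $z$ is not heavy and $\varphi(z)\le\tau$, then $w_z\in W_z$. For a pair $(u,a)$ of $z$ outside $D^*$, the vector $w_z$ is therefore a combination of at most $2r$ vectors of $Q_u$, with coefficients in $[-1,1]$. Consequently

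$$|Y_{ua}-\hat M_{ua}|\le8r^2\lambda+2\eta\le9r^2\lambda.$$

Let $G'\subseteq G$ be the pairs of $U''$ with $|Y-\hat M|>9r^2\lambda$. We have shown that $G'\setminus D^*$ lies in stars with $\varphi>\tau$. By Eq (6),

$$|G'\setminus D^*|\le g/(8h).$$

*Step (c): finding such a set.* The procedure knows which dictionary pairs in $U''$ are clean. To construct $D^*$, it lacks only the dictionary vectors and the list of heavy stars.

Let $\mathcal D$ be the family obtained by running the construction of Step (b) with every guess of those vectors in $\Gamma^2$ and every list of at most $g/\tau$ stars. Every member has size at most $|U|/h$, the family contains $D^*$, and

$$\ln|\mathcal D|\le2rL^2m+Lg/\tau.$$

The second sample is independent of $\mathcal D$ and $G'$. Select any $D\in\mathcal D$ for which at most $t/2$ of its draws fall in $G'\setminus D$, or $D=\emptyset$ if there is none.

For $D^*$ the expected count is at most $t/8$, so it passes except with probability $e^{-t/8}$. If $|G'\setminus D|>g/h$, the expected count exceeds $t$, so $D$ passes with probability at most $e^{-t/8}$. By Eq (4) and a union bound, both children in Eq (5) are valid except with probability $4\cdot2^{-L}$.

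**Accounting.** Each step down the tree divides $|U|$ or $g$ by at least $h$ and increases neither. A task is a leaf after $J$ steps of the first kind or $2J+1$ of the second. So the depth is at most $3J+1$, and there are fewer than $2^{3J+2}\le4n^3$ tasks. Running tasks of equal depth together uses at most $2(3J+2)\le10J$ batches.

Each task loses at most $2f$ users, for a total of at most $pN$. Every pair of any other user reaches a leaf, where its error is at most $2\eta(9r^2)^{2J+1}+\eta\le\Lambda\eta$.

A task reads at most $2S$ entries per batch. Its samples request at most $2S/f$ entries of any user in expectation, and its other reads involve at most $S/f$ per user. Abort if a task would read more than $4S/f$ entries of one user in a batch. As $S/f\ge c_0L$, this has probability at most $N2^{-L}$ per task. Summing over tasks gives both query limits. The total failure probability is at most $4n^3(n+4)2^{-L}\le2^{-L/2}$. □

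### Proof of Theorem 1

If $B<211$ or $B>\log_2n$, let each user run a standard multi-armed bandit algorithm alone. The resulting regret $\tilde O(\sqrt{NKT})$ satisfies the bound. Otherwise run Algorithm 1. Its number of refreshes is at most

$$1+10\sum_{i=1}^IJ_i\le1+70\sum_{i=1}^I\frac1{y_i}\le\frac{211}{y_I}\le B,$$

and the maximality of $I$ gives $y_I<317/B$.

We may assume $\Lambda\le T$, since otherwise the claimed bound exceeds $2T$. Then $L$ is large enough for every call to Lemma 1. For each call, imagine drawing in advance the payoffs that define every entry of $Y$, and condition on them. An entry has error above $\eta$ with probability at most $2e^{-L}$. With probability at least $1-1/T$, all averages used by the algorithm are accurate and all calls succeed. The complementary event contributes at most $2$ to the expected regret, so we work on the successful event.

**Initial elimination.** In epoch $j=0,1,\dots$, a user plays every surviving item $2L4^j$ times, which estimates it to within $2^{-j}$. She removes items estimated to be more than $2\cdot2^{-j}$ below the best. The item $a_u^*$ survives, and all survivors have gap at most $4\cdot2^{-j}$. She stops when this is at most $\epsilon_0$.

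All users finish within $O(KL/\epsilon_0^2)$ cycles, and those who finish early play survivors. The total regret is $O(NKL/\epsilon_0)=O(L\sqrt{nT})$, and the menus have accuracy $\epsilon_0$.

**Accuracy after a stage.** Suppose the menus have accuracy $\epsilon_{i-1}$. At most $pN/4$ users have $a_u^*\notin E_u^{p/4}$, and Lemma 1 fails for at most $pN/4$ users. For everyone else, $\tilde E_u^p$ contains $a_u^*$ and has gaps at most $4\Lambda\eta=\epsilon_i/p$.

A user with this property at all levels $p'\le p$ is well served at level $p$ after the intersections. The exceptions number at most $\sum_{p'\le p}p'N/2\le pN$. The new menus therefore have accuracy $\epsilon_i$.

**Cost of playing from the menus.** Consider menus of accuracy $\epsilon$. Everyone is well served at level $p_0$, because $p_0N<1$. Let $p_u$ be the largest level such that $u$ is well served at all levels up to $p_u$, and put $\gamma_u=\epsilon/p_u$. At most $2pN$ users have $p_u=p$, and there are at most $L$ levels. Hence

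$$\sum_u\gamma_u\le2LN\epsilon. \tag{7}$$

Since the menus are nested, items of $E_u^{p/4}$ have gap at most $\gamma_u+4\epsilon/p$, and items of $E_u^1$ have gap at most $\gamma_u$.

**Cost of a stage.** Put $V=768\Lambda^3L\,n^{1+3/J_i}/\epsilon_i^2$. Reading an entry takes at most $3L/\eta^2$ trials. By Lemma 1, a batch at level $p$ takes at most $pV$ trials in total and at most $V/N$ trials of any user.

A batch at all levels thus fits into $\lceil LV/N\rceil\le2LV/N$ cycles. By Eq (7), its regret is at most

$$\sum_p pV\cdot\frac{4\epsilon_{i-1}}p+\frac{2LV}N\cdot2LN\epsilon_{i-1}\le8L^2V\epsilon_{i-1}.$$

By Eq (2),

$$n^{1+3/J_i}\,\frac{\epsilon_{i-1}}{\epsilon_i^2}=n^{3/J_i-y_i/2}\sqrt{nT}\le\sqrt{nT}.$$

All batches together therefore cost $O(B\Lambda^3L^3\sqrt{nT})$. By Eq (7), the final step costs at most $2LT\epsilon_I\le2Ln^{317/B}\sqrt{nT}$. If the horizon ends before the final step, the regret is only smaller. Adding these terms proves the theorem. □

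### Proof of Theorem 2

In this proof, $\gtrsim$ hides factors $2^{O(sk)}$, and $[m]=\{1,\dots,m\}$. Put

$$m=\lfloor n^{1/(sk)}/2\rfloor,\qquad b=m^s,\qquad q=\lceil m^{s-2}/s\rceil,\qquad\beta=(b/q)^k.$$

Then $1\le\beta\le s^kn^{2/s}$, and

$$q^k\gtrsim n^{1-2/s},\qquad q/\beta\gtrsim n^{1/k-4/s}. \tag{8}$$

The assumption on $n$ ensures $q/\beta\ge42k$. Each user arrives $H=T/n$ times. Set

$$\ell=\lceil20k\beta H/q\rceil,\qquad\epsilon=\frac1{10k\sqrt\ell}.$$

Then $\ell\le21k\beta H/q\le H/2$ and $\epsilon^2\le n^2/(2000T)$.

**The tree.** Squared norms and inner products of points in $[m]^s$ take at most $sm^2$ values. So there is a set $Z\subset[m]^s$ of $q$ vectors with a common squared norm $\rho$. Likewise, for each $z\in Z$ there is a set $I_z\subset[m]^s$ of $q$ points having a common inner product with $z$. For $y,y'\in I_z$,

$$\|(y'+z)-y\|^2=\rho+\|y'-y\|^2. \tag{9}$$

Build a random $q$-ary tree of depth $k$. Each internal node receives an independent uniform label $z\in Z$. It has one child for each $y\in I_z$, and the edge to that child carries the pair $(y,y+z)$. Reading these pairs from the root to a leaf gives a user $u\in([m]^s)^k$ and an item $a\in([2m]^s)^k$. Let $F$ be the set of the $q^k$ resulting user–item pairs. Define the nonnegative integer

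$$P(u,a)=\sum_{i=1}^k\big(\|a_i-u_i\|^2-\rho\big)^2.$$

We have $P=0$ on $F$. Take two distinct pairs $(u,a),(u',a')\in F$, and consider the first level $i$ at which their paths separate. There $u_i\ne u_i'$ and $a_i\ne a'_i$, and Eq (9) gives $P(u,a')\ge1$. Thus $F$ is a matching, and $P\ge1$ on every other pair formed from a user of $F$ and an item of $F$.

**The instance.** Let $\phi(y)=(1,-2y,\|y\|^2-\rho)$ and $\psi(y)=(\|y\|^2,y,1)$. Then $\langle\phi(u_i),\psi(a_i)\rangle=\|a_i-u_i\|^2-\rho$, and both vectors have norm at most $6sm^2$. With $\gamma=1/(k(72s^2m^4)^2)\ge1/n$, define

$$\mathbf x_a=\sqrt\gamma\,\big(\psi(a_i)\otimes\psi(a_i)\big)_{i\le k},\qquad\boldsymbol\theta_u^{\mathbf x}=-\sqrt\gamma\,\big(\phi(u_i)\otimes\phi(u_i)\big)_{i\le k}.$$

These vectors have dimension $k(s+2)^2$ and norm at most $1/2$, and they do not depend on the tree. Set $v_a=1/2$ on the items of $F$ and $\theta_u^{\mathbf v}=2\epsilon$ on the users of $F$. Set both to zero elsewhere. To reach $n$ users and $n$ items, add users with zero parameters, and add copies of an item with the hidden feature set to zero.

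Eq (1) holds. For the original users,

$$M_{ua}=-\gamma P(u,a)+\epsilon\,\mathbf 1\{u\text{ and }a\text{ both occur in }F\}.$$

Since $\epsilon\le\gamma$, a user of $F$ gets expected payoff $\epsilon$ from her partner and at most $0$ from any other item.

**Auxiliary environments.** Choose a uniform root-to-leaf path. Let $F_j\subseteq F$ be the pairs below its node of depth $j$. Thus $F_0=F$, and $F_k$ consists of one uniform pair of $F$.

For $0\le j\le k$, *environment $j$* has means

$$\mathbf x_a^{\mathsf T}\boldsymbol\theta_u^{\mathbf x}+\epsilon\,\mathbf 1\{(u,a)\in F\setminus F_j\}.$$

The *ideal environment* adds $\epsilon$ on all of $F$ instead. These environments serve only the analysis and need not satisfy Eq (1). All probabilities below include the tree and the path, and histories include the policy's seed.

We use one comparison repeatedly. Fix the tree and the path, and suppose two environments differ only on $F_j$, by at most $\epsilon$ per entry. Stop at the $\ell$-th play of a pair in $F_j$, or at $T$ if there is none. By the chain rule, the divergence between the stopped histories is at most $\ell\epsilon^2/2$. By Pinsker's inequality, their total variation distance is at most

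$$\epsilon\sqrt\ell/2=1/(20k). \tag{10}$$

Let $\delta_j$ be the probability, in environment $j$, that pairs of $F_j$ are played at least $\ell$ times by the $j$-th refresh. The zeroth refresh is at time $0$, and a refresh that never occurs is placed at time $T$. Thus $\delta_0=0$.

**One level per refresh.** We claim that, for $j<k$,

$$\delta_{j+1}\le\delta_j+\frac1{10k}. \tag{11}$$

Modify the policy by suppressing all refreshes after the $j$-th. Let $X$ count its plays of $F_{j+1}$ over the whole horizon. The original and modified policies agree until the $(j+1)$-th refresh. Writing $\Pr_j$ for probability in environment $j$, we get $\delta_{j+1}\le\Pr_{j+1}(X\ge\ell)$.

Environments $j$ and $j+1$ differ only on $F_j$. By Eq (10), their histories at the $j$-th refresh can be coupled to agree except with probability $\delta_j+1/(20k)$. Because $F$ is a matching, each user of $F_{j+1}$ has identical payoffs in the two environments. After the $j$-th refresh, these users see only their own feedback. If the histories agree at that refresh, we can therefore couple all their later actions to agree. Hence

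$$\delta_{j+1}\le\delta_j+\frac1{20k}+\Pr\nolimits_j(X\ge\ell).$$

In environment $j$, condition on the path down to depth $j$ and on all labels outside the subtree rooted there. The entire run is then independent of that subtree's labels and of the path's next step.

A fixed pair $(u,a)$ can belong to $F_{j+1}$ only if $u$ has the prescribed first $j$ coordinates. There are $b^{k-j}$ such users. In addition, at each level $i>j$ the relevant label must equal $a_i-u_i$, and the path's next step must select the child $u_{j+1}$. These requirements have joint probability at most $q^{-(k-j)-1}$. Therefore

$$\mathbb E_jX\le Hb^{k-j}q^{-(k-j)-1}\le\beta H/q.$$

Markov's inequality gives $\Pr_j(X\ge\ell)\le1/(20k)$, which proves Eq (11).

It follows that $\delta_k\le1/10$. There is no $k$-th refresh, so this bound concerns the whole horizon. The ideal environment differs from environment $k$ only on $F_k$. By Eq (10), in the ideal environment the pair in $F_k$ is played at least $\ell$ times with probability at most $3/20$.

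**Returning to the instance.** Let $R$ be the expected regret on the actual instance, averaged over the tree. We show that $R\ge q^k\epsilon H/4$. Since $q^k\le n$, we may assume $R\le\epsilon T$.

The actual and ideal environments differ only on pairs outside $F$ whose user and item both occur in $F$. Each such pair has gap at least $\gamma$, so on the actual instance they are played at most $R/\gamma$ times in expectation. The divergence from the actual to the ideal environment is thus at most

$$\frac{\epsilon^2R}{2\gamma}\le\frac{\epsilon^3Tn}2\le\frac{n^4}{10^5\sqrt T}\le10^{-5}.$$

By Pinsker's inequality, on the actual instance the pair in $F_k$ is played fewer than $\ell\le H/2$ times with probability at least $1/2$. Its user then suffers regret at least $\epsilon H/2$. She is uniform among the $q^k$ users of $F$, so $R\ge q^k\epsilon H/4$.

Finally, Eq (8) gives

$$R\gtrsim q^k\sqrt{Hq/\beta}\gtrsim n^{\frac12+\frac1{2k}-\frac4s}\sqrt T.$$

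Since $n\ge2^{Cs^2k}$, the hidden factor is at most $n^{1/s}$. Some tree has expected regret at least the average $R$, which proves the theorem. □
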